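# The Set-Covering LP for Minimum Vehicle Routing with Individual Deadlines Has Integrality Gap $(\log\log R)^{\Theta(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of serving clients from a depot with as few vehicles as possible, when every client has its own deadline. Travel times are integers that obey the triangle inequality, and there are no release times. Let $R$ be the largest difference between a client's deadline and its distance from the depot. Distance constrained vehicle routing (DVRP) with tour length $D$ is a special case, with $R\le D$.

We show that any solution of the set-covering LP can be rounded in polynomial time with a loss of $O((\log\log R)^{14})$, even when travel times are asymmetric. On symmetric metrics this gives a polynomial-time $O((\log\log R)^{15})$-approximation algorithm. The best published bounds we know are $O(\min\{\log R,\log n\})$ for individual deadlines and $O(\log D/\log\log D)$ for DVRP, both on symmetric metrics. We also give symmetric instances with integrality gap $\Omega(\log\log R)$, so only the exponent in the rounding bound can be improved.

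**Keywords:** Vehicle Routing, Deadlines, Approximation Algorithms, Linear Programming relaxations.

## 1 Introduction

### 1.1 Motivation

A carrier that promises delivery times must decide how many vehicles it needs to keep those promises. The standard lower bound comes from a linear program with one variable per feasible route. This relaxation underlies column generation for routing with time windows, where it performs very well in practice [4].

Nagarajan and Ravi [1] studied its worst-case quality when all clients share one time window. They grouped clients by the order of magnitude of their spare time and gave each group its own fleet. The loss is the number of groups, which is logarithmic. The same grouping accounts for the known dependence on $R$ when deadlines differ [5].

This paper shows that the groups can share their vehicles, for arbitrary deadlines and without violating any of them. The loss then becomes polylogarithmic in the number of groups.

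### 1.2 Problem formulation

The input is a set $V$ of $n$ clients, a depot $r$, and nonnegative integer travel times $d$ on $V\cup\{r\}$ that satisfy the triangle inequality. We do not assume that $d$ is symmetric unless we say so. Client $v$ has an integer deadline $D_v\ge d(r,v)$.

A *route* is a path that leaves $r$ at time $0$. It is *feasible* if it reaches each of its clients by that client's deadline. The goal is to cover $V$ with the fewest feasible routes. We write
$$R=\max\Big\{4,\ \max_{v\in V}\big(D_v-d(r,v)\big)\Big\}.$$
With $P$ ranging over feasible routes, the relaxation is
$$(\mathcal{LP})\qquad \min\sum_P x_P\quad\text{s.t.}\quad\sum_{P\ni v}x_P\ge1\quad\forall v\in V,\qquad x\ge0 .$$

### 1.3 Our Results

**Theorem 1** *On any instance, symmetric or not, an explicitly listed solution to $\mathcal{LP}$ of value $k$ can be rounded in polynomial time to $O(k(\log\log R)^{14})$ feasible routes that cover $V$.*

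**Theorem 2** *On symmetric metrics, minimum vehicle routing with individual deadlines has a polynomial-time $O((\log\log R)^{15})$-approximation algorithm.*

**Theorem 3** *For infinitely many $R$ there is an instance with a symmetric metric and a common deadline on which $\mathcal{LP}$ has integrality gap $\Omega(\log\log R)$.*

If the deadlines are at most quasi-polynomial in $n$, the first two bounds are $(\log\log n)^{O(1)}$. We have not tried to optimize the exponents.

The difficulty in Theorem 1 is the following. Rounding the fractional solution as a flow covers the clients with few paths. But these paths keep switching between fractional routes with different timetables, and so they drift late.

We show that the same inconsistency can be used to make vehicles early. By duality, at each time scale either the timetables nearly agree, or switching routes gains time at that scale (Section 2). Early vehicles then relieve late ones along the rounded paths (Section 3). Both steps leave some vehicles behind schedule. These are reused at a much larger scale, where their delay is negligible.

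Section 4 proves Theorem 2, Section 5 proves Theorem 3, and Section 6 treats DVRP and vehicle capacities.

### 1.4 Related Work

DVRP was studied by Laporte et al. [2] and Li et al. [3]. Nagarajan and Ravi [1] gave an $O(\log D)$-approximation and bounded the integrality gap by $O(\min\{\log D,\log n\})$.

Friggstad and Swamy [5] obtained a constant factor for *regret-bounded* routing, in which $D_v-d(r,v)$ is the same for all clients. This yields $O(\log R)$ for individual deadlines. They also obtained $O(\min\{OPT,\log D/\log\log D\})$ for DVRP. Regret-bounded routing now has a 4-approximation on symmetric metrics [12] and a 23-approximation on asymmetric ones [13].

The pricing problem for $\mathcal{LP}$ is Deadline TSP. On symmetric metrics it has an $O(\log n)$-approximation in polynomial time [7], and a constant-factor approximation in time quasi-polynomial in $n$ and the largest distance [6].

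We use three results as black boxes: constant-factor LP rounding for asymmetric TSP [8, 9], point-to-point orienteering [7], and LP solving by approximate pricing [10]. Each is stated where it is needed.

Several ideas are also borrowed. The change of distances in Section 2.1 is the regret metric of [5]. Covering most of an instance from the LP and paying separately for the rest gives a doubly logarithmic bound for inventory routing in [14]. Section 4 combines the excess of [11], the geometrically growing excesses of [6], and the dyadic grouping of deadlines of [7]. The nested sets in Section 5 resemble constructions for weighted $k$-server [15].

## 2 Assigning time scales to a fractional solution

### 2.1 Lanes and schedules

In Sections 2 and 3 we normalize the instance as follows.

- Replace $d(u,v)$ by $d(r,u)+d(u,v)-d(r,v)$, and $D_v$ by $D_v-d(r,v)$. The triangle inequality and the feasible routes are preserved. A vehicle can now be at any client at time $0$.
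- If two clients have $d(u,v)=d(v,u)=0$, keep only the one with the earlier deadline. The other can be served with it.
- Multiply distances by $4$ and replace $D_v$ by $4D_v+2$. Feasibility is again unchanged.

Let $L=2^m$ be the least power of two with $2^L>4R+2$. Then $3\le m=O(\log\log R)$.

Let $x$ be the given solution and $N$ the size of its support. We may assume $x\le1$. Take $\lceil Nx_P\rceil$ copies of each route $P$, and shortcut them so that each client lies on exactly $N$ copies. We call the copies *lanes*. Their number $K$ satisfies $N\le K\le2Nk$.

A *visit* $b$ is an occurrence of a client $v$ on a lane, and $\tau_b$ is its arrival time. Its *slack* $D_v-\tau_b$ lies in $[2,2^L)$.

**Schedules.** A *state* is a pair $(v,t)$ with $v\in V$ and $t\ge0$. A *move* goes from a state $(u,s)$ to a state $(v,t)$ with $s+d(u,v)\le t$. Moves from a state to itself are ignored, and the remaining moves form an acyclic network.

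A *schedule* is a finite multiset of weighted moves. Its *size* is
$$\sum_{\text{states}}(\text{weight leaving}-\text{weight entering})^+ .$$
Since the network is acyclic, a schedule of size $W$ decomposes into paths of total weight $W$. We speak of weight as a divisible quantity of vehicles. Vehicles that enter the network, and so count toward the size, are called *new*.

If $b$ is a visit to $v$, vehicles in state $(v,t)$ are *at $b$ with delay $t-\tau_b$*. The delay may be negative. The vehicles can follow the lane onward with the same delay, or increase the delay by waiting.

**Flatness.** For $G>0$, a *$G$-cluster* consists of all visits to one client that have the same value of $\lfloor\tau_b/G\rfloor$. Given a function $\pi$ on $G$-clusters, let
$$\kappa(b)=\tau_b-\pi(\text{cluster of }b).$$
The *variation* of a stretch $b_1,\dots,b_p$ of a lane is $\sum_i|\kappa(b_{i+1})-\kappa(b_i)|$. A family of stretches is *$G$-flat* if a single $\pi$ gives each of them variation at most $200G$.

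**Blocks.** A *block* is an integer interval $[\alpha,\beta)\subseteq[0,L)$ whose length is a power of two dividing $\alpha$. The blocks form a binary tree of depth $m$. Its *leaves* have length one, and the other blocks are *internal*.

We will give each visit a *level* in $[0,L)$, nondecreasing along each lane. The visits of one lane whose levels lie in block $I$ form a *piece* of $I$, provided there are any.

**Theorem 4** *In polynomial time one can compute levels and a schedule of size $O(m^3K)$ with the following properties.*

*(a) The pieces of each block $[\alpha,\beta)$ fall into at most $m+1$ classes, each of which is $2^\beta$-flat.*

*(b) Let $[\alpha,\beta)$ be an internal block with midpoint $\gamma$. The visits to any one client that have level in $[\alpha,\gamma)$ and slack less than $2^\beta$ lie in $O(m)$ different $2^\gamma$-clusters.*

*(c) For each piece of each block $[\alpha,\beta)\ne[0,1)$, the schedule has a distinguished* idle move *of weight $1/10$. It starts at the first visit of the piece, with delay $2^{\alpha-1}$ if the block is internal and $-2^\alpha$ if it is a leaf. It ends at the last visit of the piece with delay $2L\cdot2^\beta$.*

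### 2.2 Splitting the pieces of one block

Fix an internal block $[\alpha,\beta)$ with midpoint $\gamma$, and put $G=2^\gamma$. Note that $2^{\alpha-1}\le G/4$. Suppose the pieces of this block are known. There are at most $K$ of them. We will cut each into a prefix and a suffix, either of which may be empty.

A piece *lends* vehicles if they start a move at one of its visits with delay $2^{\alpha-1}$. It is *repaid* if vehicles end a move at one of its visits with delay at most $2L\cdot2^\beta$. A repayment is *early* if the delay is at most $-G$. Every move in this subsection starts with lent or new vehicles and ends in a repayment.

**Lemma 5** *Given nonempty prefixes of $a$ pieces, one can shorten some of them and find weighted moves such that:*

1. *Each piece lends at most $5$ and is repaid at least what it lends. New vehicles have weight at most $20a/L$.*
2. *If a prefix is shortened, its piece receives early repayments of weight at least $1/10$ at or before the first removed visit.*
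3. *All but at most $a/5$ of the resulting prefixes form a $G$-flat family.*

**Proof:** Let prefix $A$ have $n_A\le n$ visits. We run $n$ trials. In each trial, only the first $p_A\ge1$ visits of $A$ are *exposed*.

*One trial.* Form a directed multigraph on the $G$-clusters. It has an arc $e$ for each pair of consecutive exposed visits $b,b'$, with duration $\delta_e=\tau_{b'}-\tau_b$.

Let $\Gamma$ be the minimum, over $\pi$, of the total variation of the exposed stretches. By LP duality and flow integrality, there is a signed circulation $y$ with entries in $\{-1,0,1\}$ and $\sum_e y_e\delta_e=-\Gamma$.

The flow $1+y$ decomposes into cycles and $a$ walks. The walks match the first clusters of the exposed stretches to the last clusters. Discard the cycles. The walks then have total duration at most $\sum_e\delta_e-\Gamma$.

Let $T(c)=G\lfloor\tau_b/G\rfloor$ for any visit $b$ in cluster $c$. The *gain* of a walk from $c$ to $c'$ is $T(c')-T(c)$ minus its duration. Each arc has gain in $(-G,G)$, and the $a$ walks have total gain at least $\Gamma-aG$.

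Cut each walk greedily into *full legs* of gain in $[3G,4G)$, followed by one possibly empty *last leg* of gain less than $3G$. Let $B$ be the number of full legs. Then
$$\Gamma\le4G(a+B),\qquad\sum_{\text{last legs}}(-\text{gain})^+\le4G(a+B).\tag{1}$$
For the second bound, the last legs have total gain at least $-aG-4GB$, and their positive gains sum to at most $3aG$.

The final arc of a full leg enters a specific visit. We say that the leg makes a *delivery* at that visit. Since $1+y\le2$, a visit receives at most two deliveries in a trial.

Send vehicles of weight $1/n$ along each leg. The first leg of a walk borrows them at the first visit of the stretch matched to its start. Every other leg borrows them at the visit where the preceding leg delivered. A last leg repays at the last visit of the exposed stretch matched to its end.

If a leg goes from $c$ to $c'$, its vehicles can leave by time $T(c)+2G$. They arrive by time $T(c')+2G-\text{gain}$. Every delivery is therefore an early repayment.

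A last leg of gain at least $-LG$ arrives with delay at most $(L+2)G$, which is a valid repayment. We drop all other last legs and make their repayments with new vehicles. By (1), at most $4(a+B)/L$ legs are dropped.

In units of $1/n$, each piece is repaid one unit more than its number of deliveries, and it lends at most that much.

*Choosing the exposed stretches.* Start with $p_A=n_A$. If $h_A$ distinct visits of $A$ receive deliveries in a trial, update
$$p_A\leftarrow\min\{n_A,\ p_A+1-h_A\}.$$
Since $h_A\le p_A$, we keep $p_A\ge1$. Over all trials, $\sum h_A\le n+n_A\le2n$. So $A$ receives at most $4n$ deliveries, and the average of $B$ is at most $4a$. This proves property 1. By (1), the average of $\Gamma$ is at most $20Ga$.

Let $j_A\le n_A$ be the largest index such that the first $j_A$ visits of $A$ receive fewer than $n/10$ deliveries in total. Shorten $A$ to these visits. Property 2 follows.

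For property 3, let $h'_A$ count the visits among the first $j_A$ that receive a delivery in a given trial. In that trial, $\min\{p_A,j_A\}$ changes by at least
$$\mathbf 1[p_A<j_A]-h'_A .$$
If $p_A<j_A$, this holds because $h_A=h'_A$. Otherwise it holds because $h_A\le h'_A+p_A-j_A$. The quantity $\min\{p_A,j_A\}$ starts at its maximum, so $p_A<j_A$ in at most $n/10$ trials.

On average over the trials, at most $a/10$ prefixes thus have $p_A<j_A$. Also on average, at most $20Ga/(200G)=a/10$ exposed stretches have variation above $200G$ under the trial's optimal $\pi$. Some trial has at most $a/5$ exceptions of both kinds together, and its $\pi$ proves property 3. ■

Algorithm *split* is as follows.

1. Declare all pieces *active*, and let each prefix be the whole piece.
2. For $i=1,\dots,m$ do:

   (a) A piece is *tired* once it has donated ten times in this round. Call a pair $(b,b')$ of visits to one client *eligible* if both lie in prefixes of active pieces, the piece of $b$ is not tired, and $2G\le\tau_{b'}-\tau_b\le2^\beta$. While eligible pairs exist, pick one in which no earlier visit on the lane of $b'$ is the second member of an eligible pair. The two pieces exchange one unit of vehicles at this client: each lends a unit that repays the other. The piece of $b$ has now *donated*. Shorten the prefix containing $b'$ so that it ends just before $b'$.

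   (b) Apply Lemma 5 to the nonempty prefixes of the active pieces.

   (c) Put into class $i$ every active piece that is neither tired nor an exception in Lemma 5(3). These pieces stop being active.

3. Put the remaining active pieces into class $m+1$. If such a prefix has a visit $b$ with $\tau_b\ge G$, cut it before the first such visit. Repay the piece there with one unit of new vehicles at delay $-G$.

**Lemma 6** *Algorithm split has the following properties.*

1. *Each piece lends at most $16m$ and is repaid at least what it lends. New vehicles have weight at most $41K/L$.*
2. *A piece with a nonempty suffix receives early repayments of weight at least $1/10$ at or before the first visit of the suffix.*
3. *The prefixes in each class are $G$-flat.*
4. *The times of two visits to one client, in prefixes of one class, differ by less than $2G$ or by more than $2^\beta$.*

**Proof:** In an exchange, the piece of $b'$ is repaid with delay at most $-2G+G/4$, which is early. The piece of $b$ is repaid with delay at most $2^\beta+G/4$, which is valid. So every cut, in any step, comes with the early repayments required by property 2.

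The set of eligible pairs only shrinks during step 2a. By the choice of $b'$, each prefix is therefore cut at most once in that step. It follows that at most a tenth of the active pieces become tired. Together with Lemma 5(3), this shows that the number of active pieces at least halves in each round. At most $K/L$ pieces reach step 3.

A piece lends at most $10+1+5$ in each round. New vehicles have weight at most $20\cdot2K/L+K/L$. This gives property 1.

For classes $1,\dots,m$, property 3 comes from Lemma 5. Property 4 holds for them because no eligible pair remains after step 2a. In class $m+1$ all prefix times lie in $[0,G)$, so both properties hold, with $\pi=0$. ■

### 2.3 Proof of Theorem 4

The pieces of $[0,L)$ are the whole lanes. Run *split* on the internal blocks from the top down. The nonempty prefixes become the pieces of the left half, and the nonempty suffixes become the pieces of the right half. The leaves define the levels.

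For (a), suppose first that $\beta<L$. Then $[\alpha,\beta)$ lies in the left half of the block with midpoint $\beta$, and its pieces inherit the classes from Lemma 6(3). If $\beta=L$, take $\pi=0$.

For (b), any two of the visits in question differ in time by less than $2^\beta$. By Lemma 6(4), those in one class meet at most three clusters.

For (c), give each piece of an internal block $[\alpha,\beta)$ a stock of $17m$ vehicles, at its first visit and with delay $2^{\alpha-1}$. The stock follows the lane and supplies the loans and the idle move of the piece. Unused and repaid vehicles continue to the last visit, where they wait until their delay is $2L\cdot2^\beta$. Counting the idle move, at least $17m$ vehicles end in that state.

Each leaf $[\gamma,\gamma+1)$ with $\gamma\ge1$ corresponds to the unique block with midpoint $\gamma$. A piece of this leaf starts at the first visit of a suffix in that block. By Lemma 6(2), we can send weight $1/10$ of the early repayments through the idle move of the leaf piece. These vehicles end with delay $2L\cdot2^{\gamma+1}\le2L\cdot2^\beta$, so they still count as repaid.

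It remains to supply the stocks. Let $A_1,A_2,\dots$ be the pieces of one lane at one internal depth. Suppose $A_j$ belongs to $[\alpha,\beta)$ and $A_{j+m+3}$ belongs to $[\alpha',\beta')$. Then $\alpha'\ge\beta+m+2$, so
$$2L\cdot2^\beta\le2^{\alpha'-1}.$$
The vehicles leaving $A_j$ can therefore follow the lane and form the stock of $A_{j+m+3}$. Only the first $m+3$ pieces need new vehicles.

There are $m$ internal depths and fewer than $L$ internal blocks. The size of the schedule is at most $17m^2(m+3)K+41K$. ■

## 3 Rounding on general metrics

We now add long moves to the schedule that serve all the clients. Each will have weight $\Omega(N/m^{10})$, and there will be few enough of them to finish greedily.

### 3.1 Guides and donors

Let visit $b$ to client $v$ have level $\ell$, and let $s=\lfloor\log_2(D_v-\tau_b)\rfloor\ge1$. The *home* of $b$ is the smallest block $[\alpha,\beta)$ containing both $\ell$ and $\max\{\ell,s\}$. Its *home piece* is the piece of that block containing $b$. The *idle vehicles* of $b$ are those on the idle move of its home piece. We have:
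$$\text{$b$ has slack less than $2^\beta$, and its idle vehicles can reach $v$ by time $D_v-2^\alpha$.}\tag{2}$$
For a leaf, this follows from the delay $-2^\alpha$. For an internal block with midpoint $\gamma$ we have $\ell<\gamma\le s$. So the slack is at least $2^\gamma\ge2^{\alpha+1}$, while the delay is $2^{\alpha-1}$.

Each client will use some of its visits, the *guides*, to locate a rounded path. It will use others, the *donors*, to obtain punctual vehicles. The two sets may overlap.

**Lemma 7** *Let $X$ be a nonempty set of visits to $v$ whose homes have the same depth. One can find a block $J$ with right end $\beta$, a time $t\ge0$, integers $\sigma$ and $j\in[-5,4]$, and sets of $\Omega(|X|/m)$ donors and $\Omega(|X|/m^2)$ guides in $X$ such that, with $g=2^\beta/4$:*

1. *$t+g\le D_v$.*
2. *The idle vehicles of each donor can reach $v$ by time $t$, and the right end of its home is at least $\beta$.*
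3. *Each guide has level in $J$. The block $J$ either contains the guide's home or is the left half of that home.*
4. *The guides lie in pieces of one class of $J$. For the function $\kappa$ of this class, each guide $b$ satisfies $\tau_b-t=\kappa(b)-\sigma g\in[jg,(j+1)g)$.*

**Proof:** Write $G=2^\beta$. We first find $J$, a time $e\le D_v-G/2$, donors that satisfy property 2 with $e$ in place of $t$, and $\Omega(|X|/m)$ *candidates* that satisfy property 3 and $|\tau_b-e|\le G$.

Order $X$ by home, and let $M=[\alpha^*,\beta^*)$ be the median home. At least half of $X$ has home $M$ or to its right. Also, either a quarter of $X$ has home strictly left of $M$, or a quarter has home $M$.

*Case 1: a quarter of the homes lie strictly left of $M$.* The interval $[0,\alpha^*)$ is a disjoint union of at most $m$ blocks, each at least as long as $M$. Let $J$ be the one that contains the homes of the most visits, and take those visits as candidates. Let $e=D_v-G/2$. The donors are the visits with home $M$ or to its right. Since $\beta\le\alpha^*$, all requirements follow from (2).

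*Case 2: a quarter of the homes equal $M$, and $M$ is a leaf.* Take $J=M$ and $e=D_v-G/2$. By (2), the visits with home $M$ serve as both candidates and donors.

*Case 3: a quarter of the homes equal $M$, and $M$ is internal.* Let $J$ be the left half of $M$. The visits with home $M$ have level in $J$ and slack in $[G,2^{\beta^*})$. By Theorem 4(b), some interval $[T,T+G/4)$ contains the times of $\Omega(|X|/m)$ of them. Use these as both candidates and donors, and let $e=T+G/2$. Then $D_v\ge T+G$. The idle vehicles arrive by time $e$, because $2^{\alpha^*-1}\le G/4$.

The candidates lie in at most $m+1$ classes of $J$ and at most three $G$-clusters. Keep the most common pair of a class and a cluster $c$, and let $\pi$ be the function of that class. Choose $\sigma$ so that $t=\pi(c)+\sigma g$ lies in $[e,e+g)$.

Then $t+g<e+G/2\le D_v$. Also $t\ge0$, since idle vehicles can reach $v$ by time $e$. For each remaining candidate, $\lfloor(\tau_b-t)/g\rfloor\in[-5,4]$. The guides are those with the most common value $j$. ■

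### 3.2 Tracks

Let $U$ be a set of clients to which Lemma 7 has been applied, giving $J_v,t_v,g_v$ for each $v\in U$. Call $U$ *uniform* if its clients agree on the depth of the homes, the depth of $J$, the parity of $\sigma$, and the value of $j$.

A *track* is a walk on $U$ along which the block $J_v$ never moves left. So $g_v$ is nondecreasing along a track. The *cost* of a step is
$$\lambda(u,v)=\frac{\big(t_u+d(u,v)-t_v\big)^+}{g_v}.$$

We use the following theorem of Svensson, Tarnawski and Végh [8]; see also [9]. Let $\xi\ge0$ be a circulation in a digraph with nonnegative arc costs, and suppose $\xi$ sends at least one unit out of every nonempty proper vertex set. Then a closed walk through all vertices, of cost $O(1)$ times the cost of $\xi$, can be found in polynomial time.

**Lemma 8** *Let $U$ be uniform and let $\Lambda\ge1$. Suppose each client of $U$ has at least $q$ guides, and these guides have at most $K\Lambda$ home pieces in all. Then $U$ can be covered in polynomial time by $O(K/q)$ tracks, each of cost at most $\Lambda$.*

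**Proof:** Restrict each lane to its guides for $U$. The result is a track, since levels are monotone. For a guide $b$ of $v$, put $o(b)=\tau_b-t_v$. If $b,b'$ are consecutive guides on a lane, at clients $u,v$, then
$$t_u+d(u,v)-t_v\le o(b')-o(b).$$

Suppose $J_u=J_v$, and write $g=g_v$. Then $b$ and $b'$ lie in the same piece, so they use the same $\kappa$. By uniformity, $o(b')-o(b)$ has absolute value less than $g$ and is congruent to $\kappa(b')-\kappa(b)$ modulo $2g$. Hence
$$|o(b')-o(b)|\le|\kappa(b')-\kappa(b)|.$$
By flatness, the steps inside one piece cost at most $800$ in total.

If $J_u\ne J_v$, the step costs at most $(5g_u+5g_v)/g_v\le10$.

Both depths are fixed on $U$. So by Lemma 7(3), the home piece of a guide determines the piece of $J$ containing it. The $K$ restricted lanes therefore cost at most $810K\Lambda$ in total.

Add a hub, with arcs of cost $0$ to every client and arcs of cost $\Lambda$ from every client. Close each nonempty restricted lane through the hub and give it weight $1/q$. This circulation meets the hypothesis above, so we obtain a closed walk of cost $Z=O(K\Lambda/q)$.

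Cut the walk at the hub. Also delete any step that would take the current track above cost $\Lambda$. Each cut accounts for cost at least $\Lambda$, so there are at most $Z/\Lambda$ tracks. ■

### 3.3 The algorithm

Let $\theta=1/(20m)$ and $w=\eta N/m^{10}$, where $\eta>0$ is a small absolute constant. The *usage* of a piece is the weight taken so far from its idle move. Its *grade* is $\lfloor\text{usage}/\theta\rfloor$. A visit has the grade of its home piece. We show below that grades stay in $\{0,\dots,m\}$.

Algorithm *roundVR* is as follows.

1. Compute the levels and the schedule of Theorem 4.
2. While some client is unserved, make a *pass*:

   (a) For each unserved $v$, choose a set $X$ of at least $N/(m+1)^2$ visits to $v$ with a common home depth and a common grade $c$. Apply Lemma 7 to $X$.

   (b) Partition the unserved clients into $O(m^3)$ uniform sets, each with a common $c$. Cover each set by tracks, using Lemma 8 with $\Lambda=2^{m-c}$.

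   (c) For each track, start new vehicles of weight $w$ at its first client $u$ at time $t_u$. They follow the track, waiting at each client $v$ until time $t_v$ if necessary. Let $z\ge t_v$ be their time at $v$.

   - If $z\le t_v+g_v$, then $v$ is served.
   - Otherwise, if at least half of the donors of $v$ still have grade $c$, make a *handover*. Take total weight $w$ in equal shares from the idle moves of those donors. Send it to the state $(v,t_v)$, where it serves $v$ and takes over the track. The relieved vehicles go from $(v,z)$ to the ends of those idle moves, in the same shares.
   - Otherwise, continue without serving $v$.

   The handovers cut the track into *runs*. Add each run to the schedule as one move of weight $w$. Extend the last run by one unit of waiting, so that its two states differ.

3. Let $W$ be the size of the schedule, and decompose the schedule into paths. Repeat $\lceil(W/w)\ln L\rceil$ times: select a path containing the most runs not yet selected.
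4. Output one route for each selected path and one for each remaining run.

By Lemma 7, each client has at least $p=\Omega(N/m^3)$ donors and at least $q=\Omega(N/m^4)$ guides in every pass it takes part in.

**Claim 9** *On a track of cost at most $\Lambda$, we always have $z\le t_v+\Lambda g_v$. The track has at most $\Lambda$ handovers, and none if $\Lambda=1$.*

**Proof:** The lateness $z-t_v$ is zero at the start of a run. A step $(u,v)$ increases it by at most $g_v\lambda(u,v)$. Since $g$ is nondecreasing, the lateness at $v$ is at most $g_v$ times the cost of the run so far. In particular, a run that ends in a handover has cost greater than $1$. ■

**Claim 10** *If $\eta$ is small enough, the following hold throughout the algorithm.*

1. *Every usage is at most $1/10$ and every grade is at most $m$.*
2. *There are $O(m^4)$ passes.*
3. *At each depth, at most $K2^{m-c}$ pieces have grade $c$ or more.*

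**Proof:** We argue by induction over the execution. Property 3 at the start of a pass justifies that pass's uses of Lemma 8.

A share is at most $2w/p$, which is at most $\theta/2$ for small $\eta$. By Claim 9 there is no handover when $c=m$. So usages stay below $m\theta+\theta/2$, which gives property 1.

If $v$ is still unserved after a pass, at least $p/2$ of its donors rose in grade during that pass. The grades of its $N$ visits sum to at most $mN$. Hence there are at most $1+2mN/p=O(m^4)$ passes.

Property 3 holds for $c=0$, because a lane has at most $L=2^m$ pieces at each depth. Now fix a depth and a grade $c<m$. In each pass, $O(m)$ uniform sets have this home depth and this grade. By Claim 9, their handovers over all passes have total weight at most
$$O(m^4)\cdot O(m)\cdot O(K/q)\cdot2^{m-c}\cdot w=O(\eta/m)\cdot K2^{m-c}.$$
The hidden constant does not depend on $\eta$. Shares are at most $\theta/2$, so a piece must give more than $\theta/2$ while in grade $c$ in order to reach grade $c+1$. For small $\eta$, at most $K2^{m-c-1}$ pieces do so. ■

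**Proof of Theorem 1:** We first check that handovers are valid. By Claim 10(1), the idle moves have enough weight. By Lemma 7(2), the idle vehicles can reach $(v,t_v)$.

Let $b$ be a donor whose home has right end $\beta'$. Then $g_v\le2^{\beta'}/4$ by Lemma 7(2). By (2) and Claim 9, the relieved vehicles are at $b$ with delay
$$z-\tau_b\le(D_v-\tau_b)+Lg_v\le2L\cdot2^{\beta'}.$$
So they can reach the end of the idle move.

Handovers preserve flow conservation, so step 2 needs new vehicles only at the starts of tracks. The number of tracks is $O(m^4\cdot m^3\cdot K/q)=O(m^{11}K/N)$. Hence
$$W=O(m^3K)+w\cdot O(m^{11}K/N)=O(m^3K),\qquad W/w=O(m^{13}k).$$

By Claim 9 there are $O(m^{11}kL)$ runs. Each lies on paths of total weight $w$ in the decomposition. So every greedy choice takes at least a $w/W$ fraction of the remaining runs, and step 3 leaves at most a $1/L$ fraction of them. The output has $O(m^{14}k)+O(m^{11}k)$ routes.

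A single vehicle from the depot can follow any path or run, since its first state has nonnegative time. Every client $v$ is served on some run by time $t_v+g_v\le D_v$. Removing the waiting and the unnecessary stops makes no arrival later. So we obtain feasible routes that cover $V$.

Finally, $K$ and $L$ are polynomial in the input size, and every step above takes polynomial time. ■

## 4 Solving the LP on symmetric metrics

In this section $d$ is the original symmetric metric, with points at distance zero merged. We keep the parameters $L$ and $m$. We use two known results.

- Given endpoints, a length bound and vertex prizes, one can find in polynomial time a path between the endpoints that obeys the bound and collects a third of the best possible prize [7].
- Suppose a feasible route of maximum prize can be approximated within a factor $\rho$ in polynomial time. Then an $O(\rho)$-approximate solution to $\mathcal{LP}$, with polynomial support, can be found in polynomial time [10]; see also [5].

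Theorem 2 therefore follows from Theorem 1 and the next lemma.

**Lemma 11** *On symmetric metrics, a feasible route of maximum prize can be approximated within $O(m)$ in polynomial time.*

**Proof:** Scale the largest prize to $2n$ and round all prizes down. This loses a factor of at most $2$.

A *stage* is a part of a route that ends at some vertex $b$ by some time $t$. Call $v$ *safe* for the stage if $D_v+d(v,b)\ge t$. A safe client is on time wherever the stage visits it.

*A route with few stages.* The *excess* of a path is its length minus the distance between its ends. Excess is superadditive under concatenation. Every subpath of an optimal route has excess at most $R$. Let $\tau$ denote the arrival times of that route.

Cut its client sequence greedily into stretches $S_0,S_1,\dots$, where $S_i$ is maximal with excess less than $2^i$. There are at most $L$ stretches. By maximality, going directly from the first client of $S_{i-1}$ to the first client of $S_i$ saves time at least $2^{i-1}$.

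For $i\ge1$, cut $S_i$ after its longest prefix of excess at most $2^{i-1}$. Both parts have excess at most $2^{i-1}$, and we keep the more valuable one. Then keep only the more valuable parity of $i$, and shortcut the stretches of the other parity. A quarter of the prize remains.

For $i\ge1$, the kept part of $S_i$ now reaches its last client $b$ by time $\tau(b)-2^{i-1}$. Its clients are safe for this end time, since $\tau(b)-\tau(v)-d(v,b)\le2^{i-1}$. The clients of $S_0$ are safe for the original end time of $S_0$.

We thus have at most $L$ consecutive stages, ending at times $t_1<t_2<\cdots$, that collect only safe clients.

*Making the stages independent.* The end times cut the time axis into ranges $(t_{j-1},t_j]$, where $t_0=0$ and the last range is extended to infinity. A client collected in stage $j$ has its deadline in some range $j'\ge j$. Classify clients by the length of the smallest dyadic interval of indices containing $j$ and $j'$. Keep the most valuable of these $O(m)$ classes.

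If the length is one, each stage collects deadlines from its own range only. Otherwise, in each dyadic interval of that length, merge the stages of the left half. Their kept clients have deadlines in the ranges of the right half, so they are safe for the merged stage. Absorb each unused stage into the next one.

In both cases, successive stages collect safe clients from disjoint, increasing ranges of deadlines.

*Dynamic program.* For each vertex $b$, deadline threshold $\vartheta$ and integer $Y$, store the earliest arrival found at $b$ with prize at least $Y$ from on-time clients of deadline at most $\vartheta$.

To extend an entry with time $s$, enumerate the next endpoint $b'$, the next threshold $\vartheta'$, a prize target, and a time $t$ of the form $D_v+d(v,b')$. Give prizes only to clients that have deadline in $(\vartheta,\vartheta']$ and are safe for $(b',t)$. Binary search the integer lengths up to $t-s$ for one at which the orienteering algorithm meets the target.

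Consider a stage of the route above. Take $t$ to be the minimum of $D_v+d(v,b')$ over its kept clients. Take the target to be a third of their prize, rounded up. The orienteering algorithm succeeds at every length at least that of the stage, so the search returns no greater length.

By induction, the program reaches the end of each stage no later than that route does, with at least a third of its prize. Shortcutting the uncounted stops gives a feasible route. ■

## 5 A lower bound on the integrality gap

We prove Theorem 3. Notation in this section is independent of the earlier sections. Fix $m\ge1$ and let $T=2^m$.

A *flag* is a chain $[T]=A_m\supset\cdots\supset A_0$ with $|A_i|=2^i$. List the $F\le4^T$ flags in lexicographic order of $(A_{m-1},\dots,A_0)$. The flags that share $A_m,\dots,A_i$ are consecutive, and we call them an *$i$-group*. The *rank* of a flag is the largest $i$ for which it is first in its $i$-group.

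Put $Q=(T+2)F$ and $u_t=(3Q)^{2T-t}$ for $0\le t\le2T$. The common deadline is $B=Qu_1$.

The graph has $T$ roads leaving $r$. For each *zone* $t\in[T]$ and each $j\in[2F]$, every road has a point at distance $B-(Q-j)u_t$ from $r$. These points form *row* $(t,j)$. In each zone $t$, the $p$-th flag, of rank $i$, uses two rows:

- In row $(t,2p-1)$, every two points are joined by a *crossing* of length $u_{t+2^i-1}$.
- In row $(t,2p)$, the point on the road in $A_0$ is a client.

The metric is the shortest-path metric of this graph. Every road edge that touches zone $t$ has length at least $u_t$.

**Claim 12** *$\mathcal{LP}$ has value at most $4T/m$.*

**Proof:** For each $e=2,\dots,2T-1$, define a random route that travels outward through the zones $t\le\min\{e-1,T\}$. If $e-t\ge T$, it keeps to its road in zone $t$. Otherwise, let $2^{i-1}\le e-t<2^i$. At the start of each $i$-group, the route crosses to a uniformly random road in that group's $A_i$.

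The route uses at most $TF$ crossings, each of length at most $u_e$. It ends at distance at most $B-TFu_e$ from $r$. So it is feasible.

Fix a client. For each $i\in[m]$, there are $2^{i-1}$ values of $e$ whose route visits it with probability $2^{-i}$. These probabilities sum to $m/2$. Giving each random route total weight $2/m$ therefore covers every client. ■

**Claim 13** *Every integral solution uses more than $T/2$ routes.*

**Proof:** Suppose that at most $T/2$ routes suffice, and view each as a walk in the graph. For each route, let $e$ be the last zone in which it serves a client, and let $v$ be such a client.

The route travels at most $B-d(r,v)\le Qu_e$ after $v$. So its length exceeds the distance from $r$ to its endpoint by at most $2Qu_e<u_{e-1}$. Every crossing and every inward step contributes at least its own length to this difference.

There is a zone $t$ such that, for every $j\ge1$, at most $j/2$ routes have $e\in[t,t+j-1]$. Otherwise we could cover $[T]$ greedily by disjoint intervals that violate this bound, and there would be more than $T/2$ routes.

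No route has $e=t$, so zone $t$ is served by routes with $e>t$. These cannot move inward in zone $t$. Say that such a route has *class* $i\in[m]$ if $2^{i-1}\le e-t<2^i$. There are at most $2^{i-1}$ routes of class $i$.

A crossing in zone $t$ that belongs to a flag of rank less than $i$ has length at least $u_{e-1}$ for a route of class $i$. Such a route therefore stays on one road through all the client rows of an $i$-group.

Start with $A_m=[T]$. Given $A_m,\dots,A_i$, choose $A_{i-1}\subset A_i$ to avoid the roads taken by the class $i$ routes in that $i$-group. In zone $t$, the client of the resulting flag is missed by every class. This is a contradiction. ■

The gap exceeds $m/8$. Since $R\le B$ and $\log B=O(T^2)$, we have $m=\Omega(\log\log R)$. The values of $R$ are unbounded, by Theorem 1. This proves Theorem 3. ■

## 6 Extensions

### 6.1 Distance constrained vehicle routing

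In DVRP, the clients must be covered by tours from $r$ of length at most $D$. Set $D_v=D-d(v,r)$. By the triangle inequality, a route meets these deadlines exactly when it closes into a tour of length at most $D$. The two covering LPs therefore coincide.

**Corollary 14** *For integer distances and $D\ge4$, the set-covering LP for DVRP has integrality gap $O((\log\log D)^{14})$, even on asymmetric metrics. On symmetric metrics, DVRP has a polynomial-time $O((\log\log D)^{15})$-approximation algorithm.*

### 6.2 Vehicle routing with deadlines and capacities

Suppose each client also has an unsplittable demand, no larger than a common vehicle capacity $C$. We follow the reduction in [1].

Solve the problem without capacities. Then split each route of load $q$ into at most $1+2q/C$ routes by bin packing. Shortcutting preserves all deadlines. The total demand divided by $C$ is a lower bound on the value of the capacitated covering LP, so the ratios grow by at most an additive $2$. Theorems 1 and 2 thus hold with capacities as well.

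**Remark:** On asymmetric metrics we bound the integrality gap and round a given fractional solution. We do not obtain the corresponding approximation algorithm, because Lemma 11 uses symmetric orienteering. Our results also do not cover release times, since the rounding relies on early arrivals being acceptable.
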